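# On the Convergence and Robustness of Sinkhorn Attention as a Heat Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn attention replaces the softmax in a transformer by a regularized Optimal Transport (OT) plan from the tokens to themselves. A deep stack of such layers has been predicted to solve the heat equation as the temperature vanishes. Existing analyses treat a single layer, or assume smooth densities and additional control of the iteration. We prove the prediction for *every* absolutely continuous input law with finite second moment, when the residual step is damped by a logarithmic factor. The error bound is polynomial in the dimension. It tolerates a singular component in the input, and it needs only an approximate solution of the dual transport problem in each layer. We also analyze the network on $n$ independent tokens in $\mathbb R^d$ at temperature $\lambda$. For inputs of finite entropy, the heat equation is recovered if and only if $n\lambda^{d/2}\to\infty$.

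## 1 Introduction

The layers of a transformer can be viewed as a dynamical system that moves a cloud of tokens. Sander et al. [16] studied this system for doubly stochastic attention matrices $P$. For a suitable choice of tied weights, their residual layer is
$$x_i\ \leftarrow\ x_i+\eta\Big(x_i-\sum_jP_{ij}x_j\Big),\tag{1}$$
where $P$ is the Sinkhorn normalization of $\exp(\langle x_i,x_j\rangle/\lambda)$. For a fixed smooth density, they identified the low temperature limit of the displacement with the velocity of the heat flow. This suggests that a deep network of such layers diffuses its input without using noise or a score model.

Agarwal et al. [1] pointed out that this argument is incomplete and asked whether the *iterates* converge. They studied the population version of (1) with $\eta=1$, called the iterated Schrödinger bridge scheme. Their convergence theorem concerns smooth positive densities, under further assumptions that control the errors along the iteration. They examine the finite network by simulation. Thus, convergence was left open for inputs as simple as the uniform law on a cube, and for finitely many tokens.

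The obstacle is stability. A layer may expand distances by the factor $1+\eta$, and reaching time $t$ takes $t/(\eta\lambda)$ layers. A perturbation argument therefore loses a factor $e^{t/\lambda}$. This loss reflects real behavior, since a point mass is a fixed point of (1) and a tight cluster imitates it for a long time. Moreover, the population layer can fold space, so it need not preserve the smoothness of a density.

Our analysis avoids comparing trajectories. We show that one scalar, which we call the *defect* of the attention plan, controls the discrepancy between a layer and a heat step. A layer with a large defect must also expand volume, and the entropy of the input limits the total expansion.

### 1.1 Related works and contributions

We build on the analysis of GANs by Sanjabi, Ba, Razaviyayn and Lee [17]. They hold the marginals fixed and treat the motion of samples as a change of cost. The regularizer then makes the plan a Lipschitz function of that motion, and it turns an approximate dual solution into an approximate plan. They use these facts to reach stationary points. We use them to identify the limit of a deep network, in three steps.

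- We bound the distance to the heat flow by the accumulated defect. The bound holds for all $\eta\le1$ and for inexact dual solutions (Theorem 4.1).
- We prove that a damped layer is injective outside a set of small mass, and that it expands volume in proportion to its defect. This gives convergence without smoothness or positivity of the input (Theorems 3.1 and 4.2).
- We prove that Sinkhorn attention on $n$ tokens is globally $(1+4\log n)$-Lipschitz. Applying the volume argument in $\mathbb R^{nd}$ then yields the exact threshold for $n$ (Theorems 3.2 and 4.3).

Other deterministic approximations of diffusion have been studied under the name of blob methods [6]. Their convergence to the heat equation is proved by compactness in [9, 7], and using entropy to bound a smoothed Fisher information is standard in that literature. A quantitative diffusive limit for another nonlocal equation is given in [2]. None of these dynamics is Sinkhorn attention. We take the idea of tracking the joint entropy of all particles from the analysis of Stein variational gradient descent in [3].

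Positive definiteness of the kernel was exploited for self-transport in [10], and the link between entropic transport and Fisher information is developed in [8]. For attention layers, [11] gives a Euclidean Lipschitz bound of $O(\sqrt n\log n)$ for tied $L_2$ attention. For Sinkhorn attention with bounded scores, [15] gives a bound independent of $n$. Our argument requires a bound that is uniform in the scores.

## 2 Background

We write $\gamma_r$ for the law $N(0,rI)$, so that $\mu*\gamma_t$ is the heat flow started at $\mu$. Let $m(\mu)=\int|x|^2d\mu$, and let $W_p$ be the Wasserstein distance. We denote by $[f]_j$ the Lipschitz constant of $\nabla^{j-1}f$ in operator norm. The letter $C$ denotes absolute constants. Throughout, $\lambda,\eta\in(0,1]$, and one layer advances time by $h=\eta\lambda$.

### 2.1 Attention plans and their defect

Let $K(x,y)=e^{-|x-y|^2/(2\lambda)}$. An *attention plan* is a probability measure $\pi(dx,dy)=K(x,y)\,b(dx)b(dy)$, where $b$ is a positive measure. Let $\nu$ be its marginal, and let $p_x$ be the probability measure proportional to $K(x,\cdot)\,b$. Define
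$$A(x)=\int y\,dp_x(y),\qquad v(x)=x-A(x),\qquad T(x)=x+\eta v(x),$$
$$S(x)=\frac1\lambda\int(y-x)(y-x)^{\top}dp_x(y),\qquad s=\operatorname{tr}S,\qquad D=d-\int s\,d\nu .$$
The map $T$ is the layer and $D$ is the defect. A Brownian step of duration $\lambda$ would have $S=I$.

**Lemma 2.1.** *Every attention plan has the following properties.*

*(a) $\int|v|^2d\nu\le\lambda D$. In particular, $D\ge0$.*

*(b) $\int e^{s/4}d\nu\le2^{d/2}$.*

*(c) For every $\ell\ge0$, $\int_{\{s\le\ell\}}\|I-S\|_F^2\,d\nu\le(1+\ell)D$.*

*(d) Let $f\in C^3$ have finite $[f]_2$ and $[f]_3$, and suppose that $[f]_1$ or $m(\nu)$ is finite. Then*
$$\Big|\int\big((f*\gamma_\lambda)\circ T-f*\gamma_{\lambda+h}\big)\,d\nu\Big|\le h\Big([f]_2D+3d\,[f]_3\sqrt{\lambda D}\Big).$$

Appendix A contains the proof. No regularity of $\nu$ is needed, so the lemma covers empirical measures.

### 2.2 Dual formulation for Sinkhorn attention

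Let $m(\mu)<\infty$. Regularized self-transport has the primal and dual forms
$$\min_{\pi\in\Pi(\mu,\mu)}\int\frac{|x-y|^2}2d\pi+\lambda\,\mathrm{KL}(\pi\,|\,\mu\otimes\mu)=\max_{\varphi\in L^1(\mu)}2\int\varphi\,d\mu-\lambda\log\iint e^{\frac{\varphi(x)+\varphi(y)}\lambda}K\,d\mu\,d\mu,\tag{2}$$
and both optima are attained [13]. Each $\varphi$ with finite dual value defines an attention plan through $b\propto e^{\varphi/\lambda}\mu$. The maximizer gives $\nu=\mu$, and for empirical $\mu$ its layer is exactly (1).

Following [17], we call $\varphi$ *$\epsilon$-accurate* if its dual value is within $\epsilon$ of the maximum. We always assume $\epsilon\le\lambda$ and write $\kappa=\epsilon/\lambda$.

**Lemma 2.2.** *The attention plan of an $\epsilon$-accurate $\varphi$ satisfies $\mathrm{KL}(\mu|\nu)\le\kappa$ and*
$$\int(d+s)\,d|\mu-\nu|\le26d\sqrt\kappa,\qquad\int\sqrt s\,d|\mu-\nu|\le4\sqrt{d\kappa}.$$

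The proof is in Appendix B.

**Remark 2.2.1.** An inexact plan is generally infeasible for $\mu$, but it is still an attention plan. Lemma 2.1 thus applies exactly under $\nu$, and Lemma 2.2 transfers its conclusions to $\mu$.

## 3 Smoothness of the attention layer

A uniform bound on the derivative of the cost, as used in [17], leads to a smoothness constant that grows with $1/\lambda$ and with the diameter of the data. We average this derivative under the plan instead, so that only $S$ matters. We first consider a fixed plan.

**Theorem 3.1.** *Let $\eta\le1/(64d)$, and define*
$$G=\Big\{s\le\frac1{8\eta}\Big\},\qquad j=\mathbf 1_G\Big(\operatorname{tr}(I-S)-\eta\|I-S\|_F^2\Big).$$
*Then $T$ is smooth and is injective on $G$. On $G$ we have $\nabla T\succ0$ and $\log\det\nabla T\ge\eta j$. Moreover, $j\le d$, $|j|\le2(d+s)$, and $\int j\,d\nu\ge\frac34D$.*

With finitely many tokens, moving one token also changes the plan. For $\mathbf x=(x_1,\dots,x_n)$, let $\mathcal A(\mathbf x)=P(\mathbf x)\mathbf x$, and let $\Phi(\mathbf x)=\mathbf x+\eta(\mathbf x-\mathcal A(\mathbf x))$ be the layer (1).

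**Theorem 3.2.** *For every $d$, $\lambda$ and $\mathbf x$, the Jacobian of $\mathcal A$ is symmetric and*
$$0\preceq\nabla\mathcal A\preceq(1+4\log n)I.$$
*If $\eta\le1/(4+8\log n)$, then $\Phi$ is a diffeomorphism of $\mathbb R^{nd}$ and*
$$\log\det\nabla\Phi\ge\frac\eta2\big(nD-3d\operatorname{tr}P\big).\tag{3}$$

These theorems are proved in Appendices C and D.

## 4 Solving the heat equation using attention layers

We study the population scheme below. The oracle may choose its errors adversarially and may use the whole history.

**Algorithm 1** Oracle based iterated Sinkhorn attention

> INPUT: $\mu_0$ with $m_0=m(\mu_0)<\infty$, and $\lambda,\eta,\epsilon,N$
> **for** $k=0,\dots,N-1$ **do**
> &emsp;Obtain an $\epsilon$-accurate solution of (2) for $\mu_k$
> &emsp;Form its attention plan, with layer $T_k$ and defect $D_k$
> &emsp;Update $\mu_{k+1}\leftarrow(T_k)_\#\mu_k$
> **end for**

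Write $t=Nh$ for the final time and $\delta=h\sum_{k<N}D_k$ for the accumulated defect.

**Theorem 4.1.** *Let $\Theta=2\delta+9d^2\lambda\log(2+t/\lambda)+dt\sqrt\kappa$. For every $\eta\le1$,*
$$W_1(\mu_N,\mu_0*\gamma_t)\le2\sqrt\Theta+\frac{4t\sqrt{d\epsilon}}\lambda .$$
*If $\epsilon=0$, then $W_2(\mu_N,\mu_0*\gamma_t)\le2\sqrt\Theta$.*

See Appendix E. Each $D_k$ can be read off from the attention weights, so this theorem certifies a given run. Our main result bounds $\delta$ in advance.

**Theorem 4.2.** *Let $\rho\ge0$ be any function with $\rho\,dx\le\mu_0$. Set $\beta=1-\int\rho$ and $H=\int\rho\log_+\rho$. If*
$$\frac1\eta\ge64\big(d+2\log(1+t/\lambda)\big),\tag{4}$$
*then*
$$W_1^2(\mu_N,\mu_0*\gamma_t)\le C\Big(\lambda H+d^2\lambda\log\Big(2+m_0+\frac t\lambda\Big)+dt\beta+\frac{dt^2\epsilon}{\lambda^2}\Big).\tag{5}$$
*If $\epsilon=0$, the same bound holds for $W_2^2$.*

The proof is given in Appendix F. When $\mu_0$ has a density, let $\rho$ be the minimum of this density and a constant $M$. Sending $\lambda\to0$ and then $M\to\infty$ gives the following consequence.

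**Corollary 4.2.1.** *Let $\mu_0$ be absolutely continuous with finite second moment, and fix $t_{\max}$. Suppose that $\lambda\to0$, that $\epsilon=o(\lambda^2)$, and that (4) holds at $t_{\max}$. Then*
$$\max_{Nh\le t_{\max}}W_1(\mu_N,\mu_0*\gamma_{Nh})\to0 .$$
*With exact dual solutions, the convergence holds in $W_2$.*

**Remark 4.2.2.** The terms $dt\beta$ and $\lambda H$ are both attained up to constants when $\epsilon=0$. A point mass never moves, and it has $\beta=1$ and $W_2^2=dt$.

For the other term, take $\mu_0=\gamma_{a^2}$ with $a=e^{-2t/\lambda}$, so that $\lambda H\le2dt$. Conditional expectation under an attention plan is a positive semidefinite contraction of $L^2(\nu)$. Hence $m(\mu_{k+1})\le(1+\eta)^2m(\mu_k)$, and $m(\mu_N)\le de^{-2t/\lambda}$. It follows that $W_2^2\to dt$ as $\lambda\to0$. In contrast, (5) shows that a single initial Gaussian perturbation of size $e^{-o(1/\lambda)}$ suffices for any input with finite second moment.

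**Remark 4.2.3.** In fixed dimension, condition (4) costs a factor $O(\log(1/\lambda))$ in depth. We do not prove convergence for the undamped step $\eta=1$ used in [1]. Theorem 4.1 remains valid for that step, but our bound on $\delta$ does not apply.

### 4.1 Finitely many tokens: a sharp threshold

An empirical measure has $\beta=1$, so Theorem 4.2 does not give convergence of the finite network. However, independent tokens have a joint density on $\mathbb R^{nd}$, to which Theorem 3.2 applies. In this subsection, $\mu_k$ is the empirical measure after $k$ exact layers (1).

**Theorem 4.3.** *Draw $n$ tokens independently from a density $\rho$ with $m_0=m(\rho)<\infty$ and $H=\int\rho\log_+\rho<\infty$. Let $\eta\le1/(4+8\log n)$.*

*(a) With $t=Nh$ and $\omega=n\big(\lambda/(1+m_0+dt)\big)^{d/2}$,*
$$\mathbb E\,W_2^2(\mu_N,\mu_0*\gamma_t)\le C\Big(\lambda H+d^2\lambda\log\Big(2+m_0+\frac t\lambda\Big)+dt\,\omega^{-\frac2{d+2}}\Big).$$

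*(b) Fix $t>0$. Let $n\to\infty$ and $\lambda=\lambda_n\to0$, and take $N=\lfloor t/h\rfloor$. If $n\lambda^{d/2}\to\infty$, then $\mathbb E\,W_2^2(\mu_N,\rho*\gamma_t)\to0$. Otherwise, $\mu_N$ does not converge to $\rho*\gamma_t$, even weakly in probability.*

Appendix G contains the proof. Note that the failure in (b) occurs for every admissible density and at every positive time.

## A Proof of Lemma 2.1

*Proof.* Rescale space so that $\lambda=1$. A set $Q$ of diameter at most one satisfies $b(Q)^2\le\sqrt e$. Hence Gaussian convolutions of $b$ are finite and smooth, and they can be differentiated under the integral.

**A splitting of the plan.** Let $g(u)=(2/\pi)^{d/4}e^{-|u|^2}$ and $\psi=g*b$. Completing the square gives
$$g(u-x)g(u-y)=K(x,y)\,\gamma_{1/4}\Big(u-\frac{x+y}2\Big).$$
Let $(X,Y,U)$ have the law $g(u-x)g(u-y)\,b(dx)b(dy)\,du$, and set $Z=Y-X$. This law has two descriptions.

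- The pair $(X,Y)$ has law $\pi$, and $\xi=2U-X-Y$ is an independent standard Gaussian.
- The variable $U$ has density $\psi^2$. Given $U$, the variables $X$ and $Y$ are independent and identically distributed.

For every $a\in\mathbb R^d$, Cauchy–Schwarz gives
$$\mathbb E\,e^{\langle a,Z\rangle-|a|^2/2}=\int\psi(u+a/2)\,\psi(u-a/2)\,du\le1.\tag{6}$$
Let $\sigma=\nabla\log\psi(U)=2\,\mathbb E[X-U\,|\,U]$. We have $2(Y-U)=Z-\xi$ and $2(X-U)=-Z-\xi$. Conditional independence therefore yields
$$\mathbb E[Z-\xi\,|\,X,U]=\sigma,\qquad\mathbb E|\sigma|^2=\mathbb E\langle Z-\xi,-Z-\xi\rangle=D.\tag{7}$$

The Gaussian transport and logarithmic Sobolev inequalities [14] imply that $W_2^2(q,\gamma_r)\le r^2\int|\nabla\log(dq/d\gamma_r)|^2dq$. Given $X=x$, the density of $U$ relative to $N(x,I/2)$ is proportional to $\psi$. Thus
$$W_2^2\big(\mathrm{Law}(U|X=x),\,N(x,I/2)\big)\le\tfrac14\,\mathbb E\big[|\sigma|^2\,\big|\,X=x\big].\tag{8}$$

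**Part (a).** By (7), $v(X)=-\mathbb E[Z|X]=-\mathbb E[\sigma|X]$. Apply Jensen's inequality.

**Part (b).** Integrating (6) in the form $\mathbb Ee^{\langle a,Z\rangle}\le e^{|a|^2/2}$ over $a\sim\gamma_{1/2}$ gives $\mathbb Ee^{|Z|^2/4}\le2^{d/2}$. Since $s(X)=\mathbb E[|Z|^2|X]$, Jensen's inequality applies again.

**Part (c).** For bounded vector fields $V,V'$, define
$$\Gamma(V,V')=\mathbb E\,V(X)^\top(I-ZZ^\top)V'(Y)=4\,\mathbb E\big[\langle V(X),X-U\rangle\langle V'(Y),Y-U\rangle\big].$$
The equality follows by integrating out $\xi$. Conditioning on $U$ shows that $\Gamma$ is positive semidefinite. If $V$ vanishes outside $\{s\le\ell\}$, then Cauchy–Schwarz and the symmetry of $\pi$ give
$$0\le\Gamma(V,V)\le\mathbb E|V(X)|^2+\mathbb E\langle V(X),Z\rangle^2\le(1+\ell)\,\mathbb E|V(X)|^2.\tag{9}$$
Take a coordinate vector $e_i$ and $V=\mathbf 1_{\{s\le\ell\}}(I-S)e_i$. Then $\mathbb E|V(X)|^2=\Gamma(V,e_i)$. Cauchy–Schwarz for $\Gamma$, together with (9), gives $\mathbb E|V(X)|^2\le(1+\ell)\Gamma(e_i,e_i)$. Sum over $i$ and use $\sum_i\Gamma(e_i,e_i)=D$.

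**Part (d).** Put $\bar f=f*\gamma_1$ and $R=2\,\mathbb E\langle\nabla\bar f(X),v(X)\rangle-\mathbb E\,\Delta\bar f(X)$. Symmetry and Gaussian integration by parts give
$$2\,\mathbb E\langle\nabla\bar f(X),v(X)\rangle=\mathbb E\langle Z,\nabla f(Y+\xi)-\nabla\bar f(X)\rangle,\qquad\mathbb E\,\Delta\bar f(X)=\mathbb E\langle\xi,\nabla f(Y+\xi)\rangle.$$
Note that $Y+\xi=2U-X$ and $\mathbb E\langle\xi,\nabla\bar f(X)\rangle=0$. By (7),
$$R=\mathbb E\big\langle\sigma,\ \nabla f(2U-X)-\nabla\bar f(X)\big\rangle .$$
Let $\zeta=U-X=(Z+\xi)/2$. Taylor's formula gives $|\nabla\bar f-\nabla f|\le d[f]_3/2$ and
$$|\nabla f(U+\zeta)-\nabla f(U-\zeta)-2\nabla^2f(U)\zeta|\le[f]_3|\zeta|^2 .$$
By (6), $\mathbb P(|\zeta_i|>r)\le2e^{-r^2}$. Hence $\mathbb E\zeta_i^4\le4$ and $\mathbb E|\zeta|^4\le4d^2$. Since $\mathbb E[2\zeta|U]=-\sigma$, we obtain
$$|R|\le[f]_2D+\tfrac52d[f]_3\sqrt D.\tag{10}$$

It remains to account for the finite step. Let $q=\Delta f$, which is bounded and $d[f]_3$-Lipschitz, and set $a(r)=\int q*\gamma_{1+r}\,d\nu$. By (8), $W_2(\nu*\gamma_{1/2},\psi^2)\le\sqrt D/2$. Thus $a(r)$ is within $d[f]_3\sqrt D/2$ of $\int(q*\gamma_{1/2+r})\psi^2$. Integration by parts shows that the derivative of this last integral in $r$ is $-\mathbb E\langle\nabla(q*\gamma_{1/2+r})(U),\sigma\rangle$. Its absolute value is at most $d[f]_3\sqrt D$. Hence $|a(r)-a(0)|\le2d[f]_3\sqrt D$ for $0\le r\le1$, and
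$$\Big|\int(f*\gamma_{1+\eta}-\bar f)\,d\nu-\frac\eta2\,\mathbb E\,\Delta\bar f(X)\Big|=\frac12\Big|\int_0^\eta(a(r)-a(0))\,dr\Big|\le\eta d[f]_3\sqrt D.$$
By part (a),
$$\Big|\int(\bar f\circ T-\bar f)\,d\nu-\eta\,\mathbb E\langle\nabla\bar f(X),v(X)\rangle\Big|\le\frac{\eta^2}2[f]_2D.$$
Adding these two errors to $\eta|R|/2$ proves (d) for $\lambda=1$. Undoing the rescaling multiplies $[f]_j$ by $\lambda^{j/2}$, which gives the stated bound. $\square$

## B Proof of Lemma 2.2

*Proof.* Let $\pi^*$ minimize (2), and let $\pi$ be the plan of $\varphi$. Integrating the expression for $\log(d\pi/d(\mu\otimes\mu))$ against $\pi^*$ shows that the dual gap equals $\lambda\,\mathrm{KL}(\pi^*|\pi)$. Passing to marginals gives $\mathrm{KL}(\mu|\nu)\le\kappa\le1$.

For $w\ge0$, the weighted Pinsker inequalities [5] state that $\int w\,d|\mu-\nu|$ is at most each of
$$\Big(\frac32+\log\int e^{2w}d\nu\Big)\Big(\sqrt\kappa+\frac\kappa2\Big)\qquad\text{and}\qquad\Big(2\kappa\Big(1+\log\int e^{w^2}d\nu\Big)\Big)^{1/2}.$$
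Use the first with $w=(d+s)/8$ and the second with $w=\sqrt s/2$. Lemma 2.1(b) bounds both exponential moments. $\square$

## C Proof of Theorem 3.1

*Proof.* Take $\lambda=1$ and $\ell=1/(8\eta)\ge8d$. Differentiating under the integral gives $\nabla A(x)=\mathrm{Cov}(p_x)\preceq S(x)$. On $G$, we therefore have $\nabla T\succeq I+\eta(I-S)\succeq\frac78I$. The determinant bound follows from $\log(1+y)\ge y-y^2$ for $y\ge-1/2$.

The pointwise bounds on $j$ follow from $\|I-S\|_F^2\le d+s^2$ and from $\eta s\le1/8$ on $G$. Outside $G$, the trace of $I-S$ is negative. Hence $\int_G\operatorname{tr}(I-S)\,d\nu\ge D$, and Lemma 2.1(c) gives
$$\int j\,d\nu\ge D-\eta(1+\ell)D\ge\tfrac34D.$$

Since $G$ need not be convex, injectivity requires a separate argument. Suppose that $x,x'\in G$ have the same image and that $w=x'-x\ne0$. As $|v|\le\sqrt s$, we have $|w|\le2\eta\sqrt\ell$. Let $p_\theta=p_{x+\theta w}$ for $\theta\in[0,1]$. These measures are exponential tilts of one another, so
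$$\mathrm{KL}(p_0|p_1)+\mathrm{KL}(p_1|p_0)=\langle A(x')-A(x),w\rangle=\Big(1+\frac1\eta\Big)|w|^2\le1.\tag{11}$$
The measure $p_\theta$ is proportional to $p_0^{1-\theta}p_1^\theta$. By Jensen's inequality, the normalizing integral is at least $e^{-\theta\mathrm{KL}(p_0|p_1)}\ge e^{-1}$. Thus $p_\theta\le e\big((1-\theta)p_0+\theta p_1\big)$, and
$$\operatorname{tr}\mathrm{Cov}(p_\theta)\le\int|y-x|^2dp_\theta(y)\le e\big(\sqrt\ell+|w|\big)^2\le3\ell.$$
Integrating $\nabla A$ along the segment gives $\langle A(x')-A(x),w\rangle\le3\ell|w|^2$. This contradicts (11), because $1/\eta=8\ell$. $\square$

## D Proof of Theorem 3.2

*Proof.* Take $\lambda=1$, $z_{ij}=x_i-x_j$ and $c_{ij}=|z_{ij}|^2/2$. The Sinkhorn matrix has the symmetric form $P_{ij}=e^{\alpha_i+\alpha_j-c_{ij}}$. It is positive semidefinite because the Gaussian kernel is. The row constraints have Jacobian $I+P\succ0$ in $\alpha$, so $P$ is smooth in $\mathbf x$. By continuity, it suffices to prove the inequalities for distinct tokens.

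The matrix $P$ is the maximizer over doubly stochastic matrices $Q$ in
$$F(\mathbf x)=\max_Q\Big\{-\sum_{i,j}Q_{ij}(c_{ij}+\log Q_{ij})\Big\}=-\sum_i\log P_{ii}.\tag{12}$$
Danskin's theorem gives $\nabla F=2(\mathcal A-\mathbf x)$. In particular, $\nabla\mathcal A$ is symmetric.

Since $e^{2\alpha_i}=P_{ii}\le1$, we have $c_{ij}\le\log(1/P_{ij})$. Consequently,
$$s(x_i)\le2\sum_jP_{ij}\log(1/P_{ij})\le2\log n=:\ell .$$
Let $\mathbf S$ be block diagonal with blocks $S(x_i)$, and let $\boldsymbol\Gamma$ have blocks $P_{ij}(I-z_{ij}z_{ij}^\top)$. By (9), $0\preceq\boldsymbol\Gamma\preceq(1+\ell)I$.

Differentiate in a direction $\mathbf w$. Then $\dot c_{ij}=\langle z_{ij},w_i-w_j\rangle$ and $\dot P_{ij}=P_{ij}r_{ij}$, where $r_{ij}=\dot\alpha_i+\dot\alpha_j-\dot c_{ij}$. The rows and columns of $\dot P$ sum to zero, so $\sum P_{ij}r_{ij}^2=-\sum\dot P_{ij}\dot c_{ij}$. By Cauchy–Schwarz, this number lies between $0$ and $\sum P_{ij}\dot c_{ij}^2$. This is a weighted, infinitesimal form of the stability estimate in [17, Theorem 3.1]. Furthermore,
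$$\langle\mathbf w,\nabla\mathcal A\,\mathbf w\rangle=\sum_{i,j}P_{ij}\langle w_i,w_j\rangle-\frac12\sum_{i,j}\dot P_{ij}\dot c_{ij}.$$
Expanding $\dot c_{ij}^2$ yields $0\preceq\nabla\mathcal A\preceq\mathbf S+\boldsymbol\Gamma\preceq(1+2\ell)I$.

Now assume $\eta(1+\ell)\le1/4$, and put $\mathbf M=I-\mathbf S-\boldsymbol\Gamma$. Then
$$\tfrac12I\preceq I+\eta\mathbf M\preceq\nabla\Phi\preceq(1+\eta)I.$$
Thus $\Phi$ is the gradient of a smooth strongly convex function, and hence a diffeomorphism. We have $\operatorname{tr}(I-\mathbf S)=nD$ and $\operatorname{tr}\boldsymbol\Gamma=d\operatorname{tr}P$. Lemma 2.1(c) and the bounds on $\boldsymbol\Gamma$ give
$$\|\mathbf M\|_F^2\le2\|I-\mathbf S\|_F^2+2\|\boldsymbol\Gamma\|_F^2\le2(1+\ell)(nD+d\operatorname{tr}P).$$
Substituting into $\log\det\nabla\Phi\ge\eta\operatorname{tr}\mathbf M-\eta^2\|\mathbf M\|_F^2$ proves (3). $\square$

## E Proof of Theorem 4.1

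*Proof.* A subscript $k$ refers to the plan in layer $k$. Lemmas 2.1 and 2.2 give $\int s_k\,d\mu_k\le27d$. Since $|v_k|^2\le\lambda s_k$,
$$\sqrt{m(\mu_{k+1})}\le\sqrt{m(\mu_k)}+\eta\sqrt{27d\lambda}.\tag{13}$$
All iterates therefore have finite second moments.

Take a test function $\phi$ with $[\phi]_2<\infty$. If $\epsilon>0$, assume also that $[\phi]_1<\infty$. Set $r_k=\lambda+(N-1-k)h$ and $f_k=\phi*\gamma_{r_k}$. Then $[f_k]_j\le[\phi]_j$ for $j=1,2$, and $[f_k]_3\le[\phi]_2/\sqrt{r_k}$. The functions $E_k=(f_k*\gamma_\lambda)\circ T_k-f_k*\gamma_{\lambda+h}$ give the telescoping sum
$$\sum_{k<N}\int E_k\,d\mu_k=\int\phi*\gamma_{2\lambda}\,d(\mu_N-\mu_0*\gamma_t).$$

Note that $\sum_kh/r_k\le1+\log(1+t/\lambda)$. Lemma 2.1(d) and the inequality $3d\sqrt{\lambda D_k/r_k}\le D_k+9d^2\lambda/(4r_k)$ give
$$\sum_k\Big|\int E_k\,d\nu_k\Big|\le[\phi]_2\Big(2\delta+\frac94d^2\lambda\big(1+\log(1+t/\lambda)\big)\Big).$$
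If $\epsilon=0$, then $\nu_k=\mu_k$. Otherwise, use $|E_k|\le\eta\sqrt{\lambda s_k}\,[\phi]_1+hd[\phi]_2/2$. Lemma 2.2 and Pinsker's inequality give
$$\Big|\int E_k\,d(\mu_k-\nu_k)\Big|\le4\eta\sqrt{d\epsilon}\,[\phi]_1+hd\sqrt\kappa\,[\phi]_2.$$
Finally, $|\phi*\gamma_{2\lambda}-\phi|\le d\lambda[\phi]_2$. Collecting terms, we obtain
$$\Big|\int\phi\,d(\mu_N-\mu_0*\gamma_t)\Big|\le\Theta[\phi]_2+\frac{4t\sqrt{d\epsilon}}\lambda[\phi]_1,\tag{14}$$
where the last term is absent if $\epsilon=0$.

For a 1-Lipschitz $\phi$ and $r>0$, Lasry–Lions regularization [12] provides $\phi_r$ with $\phi-r\le\phi_r\le\phi$, $[\phi_r]_1\le1$ and $[\phi_r]_2\le1/r$. Apply (14) to $\phi_r$ with $r=\sqrt\Theta$. Kantorovich duality gives the bound on $W_1$.

For $W_2$ we use the comparison with Zolotarev's metric [4], and include a short proof. An optimal coupling $(a,a')$ of the two laws satisfies $a'\in\partial\chi(a)$ for a closed convex function $\chi$. The proximal map of $\chi$ is a firmly nonexpansive gradient. Hence $z\mapsto\mathrm{prox}_\chi(2z)-z$ is the gradient of a function $\phi$ with $[\phi]_2\le1$. At $z=(a+a')/2$, this gradient equals $(a-a')/2$. Taylor's formula gives $\phi(a)-\phi(a')\ge|a-a'|^2/4$. When $\epsilon=0$, (14) then implies $W_2^2\le4\Theta$. $\square$

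## F Proof of Theorem 4.2

*Proof.* We may assume $H<\infty$. Let $G_k$ and $j_k$ be given by Theorem 3.1, and put $\ell=1/(8\eta)$.

**Mass outside the injective sets.** By Lemma 2.1(b), $\nu_k(G_k^c)\le2^{d/2}e^{-\ell/4}$. Apply the variational formula for KL to the function $(\ell/8)\mathbf 1_{G_k^c}$. Using (4), we get
$$\frac\ell8\,\mu_k(G_k^c)\le\kappa+\log\big(1+e^{\ell/8}\nu_k(G_k^c)\big)\le\kappa+\frac{\lambda^2}{t^2}.$$
Since $N\eta=t/\lambda$,
$$\sum_{k<N}\mu_k(G_k^c)\le64\Big(\frac{t\kappa}\lambda+\frac\lambda t\Big).\tag{15}$$

**The available volume.** Let $\Psi_k=T_{k-1}\circ\dots\circ T_0$, with $\Psi_0$ the identity. Let $\Omega$ be the set of points $x$ such that $\Psi_k(x)\in G_k$ for all $k<N$. The smooth map $\Psi_N$ is injective on $\Omega$. For every probability density $q$, a change of variables gives
$$\int_\Omega q(\Psi_N)\det\nabla\Psi_N\,dx\le1.$$
Choose $q=\gamma_r$ with $r=1+m(\mu_N)/d$, so that $-\log q\ge0$. Apply $\log y\le y$ to $y=q(\Psi_N)\det\nabla\Psi_N/\rho$ on $\Omega\cap\{\rho>0\}$. This gives
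$$\int_\Omega\rho\log\det\nabla\Psi_N\le1+H-\int\log q\,d\mu_N\le H+Cd\log\Big(2+m_0+\frac t\lambda\Big)=:B.\tag{16}$$
The last step uses (13), which implies $m(\mu_N)\le2m_0+54dt^2/\lambda$.

**The accumulated defect.** Put $J=\sum_{k<N}j_k\circ\Psi_k$. We have $J\le Nd$ everywhere, and $\eta J\le\log\det\nabla\Psi_N$ on $\Omega$. The positive measure $\mu_0-\mathbf 1_\Omega\rho\,dx$ has mass at most $\beta+\sum_k\mu_k(G_k^c)$. By (15) and (16),
$$h\int J\,d\mu_0\le\lambda B+dt\beta+64d\Big(\frac{t^2\kappa}\lambda+\lambda\Big).$$
On the other hand, Theorem 3.1 and Lemma 2.2 give $\int j_k\,d\mu_k\ge\frac34D_k-52d\sqrt\kappa$. Therefore
$$h\int J\,d\mu_0\ge\tfrac34\delta-52dt\sqrt\kappa.$$
Since $t\sqrt\kappa\le\lambda+t^2\epsilon/\lambda^2$, both $\delta$ and $\Theta$ are bounded by the right side of (5). Theorem 4.1 completes the proof. $\square$

## G Proof of Theorem 4.3

*Proof.* By the symmetry of the plan, $2\int\langle x,v_k\rangle\,d\mu_k=\lambda(d-D_k)$. Lemma 2.1(a) then gives
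$$m(\mu_{k+1})\le m(\mu_k)+h\big(d-(1-\eta)D_k\big).\tag{17}$$
In particular, $\mathbb E\,m(\mu_k)\le M:=1+m_0+dt$ for $k\le N$.

**Part (a).** We first bound $\operatorname{tr}P$. Consider the tokens in a set $Q$ of diameter at most $\sqrt\lambda$, and let $i$ maximize $P_{ii}$ among them. Since $P_{ij}=\sqrt{P_{ii}P_{jj}}\,K(x_i,x_j)$,
$$1\ge\sum_{x_j\in Q}P_{ij}\ge e^{-1/2}\sum_{x_j\in Q}P_{jj}.$$
A ball of radius $R$ is covered by at most $(1+4R/\sqrt\lambda)^d$ such sets. Tokens outside the ball contribute at most one each. Hence, in every layer,
$$\frac1n\,\mathbb E\operatorname{tr}P\le\frac2n\Big(1+\frac{4R}{\sqrt\lambda}\Big)^d+\frac M{R^2}.$$
If $\omega^{1/(d+2)}\ge2$, take $R=\sqrt M\,\omega^{1/(d+2)}/8$. Then $4R\ge\sqrt\lambda$, and the right side is at most $66\,\omega^{-2/(d+2)}$. Otherwise, the same bound follows from $\operatorname{tr}P\le n$.

Let $\mathcal H_k$ be the differential entropy of the token vector after $k$ layers, divided by $n$. Initially it is finite and $\mathcal H_0\ge-H$. The Gaussian maximizes entropy under a second moment constraint, so $\mathcal H_N\le\frac d2\log(2\pi eM/d)$. By Theorem 3.2 and a change of variables,
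$$\mathcal H_{k+1}-\mathcal H_k\ge\frac\eta2\Big(\mathbb ED_k-198\,d\,\omega^{-\frac2{d+2}}\Big).$$
Summing over the layers gives
$$\mathbb E\,\delta\le2\lambda H+d\lambda\log(2\pi eM/d)+198\,dt\,\omega^{-\frac2{d+2}}.$$
Apply Theorem 4.1 to each realization and take expectations.

**Part (b).** Suppose that $n\lambda^{d/2}\to\infty$. The finite second moment implies $\mathbb E\,W_2^2(\mu_0,\rho)\to0$, and convolution does not increase $W_2$. Since $Nh\to t$, part (a) gives convergence.

Otherwise, pass to a subsequence along which $n(2\pi\lambda)^{d/2}\le c$ for some finite $c$. Let $F$ be the function (12), evaluated at the tokens rescaled by $1/\sqrt\lambda$. Dropping the column constraints gives $F\le\sum_i\log\sum_jK(x_i,x_j)$. Write $\rho_\lambda=\rho*\gamma_\lambda$, and note that $1+c\rho_\lambda\le(1+c\rho)(1+\rho_\lambda/\rho)$ where $\rho>0$. Applying Jensen's inequality twice, we find at the input layer
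$$\frac1n\,\mathbb EF\le\int\rho\log(1+c\rho_\lambda)\le H+\log(2+2c)=:B_0.$$
In the rescaled variables, a layer is a gradient step on $F$ of size $\eta/2$. Theorem 3.2 gives $\nabla^2F\preceq(8\log n)I$, so $F$ does not increase. Now pick a token $i$ uniformly at random. By (12) and Markov's inequality, in every layer we have $P_{ii}\ge\theta:=e^{-2B_0}$ with probability at least $1/2$.

Let $c_0$ be the infimum of $W_2^2(q*\gamma_1,\gamma_2)$ over laws $q$ with $q(\{0\})\ge\theta$. We claim that $c_0>0$. Otherwise, dividing characteristic functions would give a sequence of such laws converging weakly to $\gamma_1$. The portmanteau theorem would then force $\gamma_1(\{0\})\ge\theta$, which is false.

Use the rescaled variables of Appendix A. Given $X=x_i$, the variable $Z$ has an atom of mass at least $P_{ii}$ at zero, and $Z+\xi=2(U-x_i)$. By (8), $\mathbb E[|\sigma|^2\,|\,X=x_i]\ge c_0$ whenever $P_{ii}\ge\theta$. Hence (7) gives $\mathbb ED_k\ge c_0/2$ for every $k$. Since $\eta\le1/4$, (17) implies
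$$\limsup\mathbb E\,m(\mu_N)\le m_0+dt-\tfrac38c_0t.$$
If $\mu_N$ converged weakly in probability to $\rho*\gamma_t$, testing against bounded truncations of $|x|^2$ would give $\liminf\mathbb E\,m(\mu_N)\ge m_0+dt$. This is a contradiction. $\square$
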